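# On the Size of the Cardinality Multiplier in Multiobjective Optimization Problems with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stationarity conditions of Garmanjani, Krulikovski and Ramos for Multiobjective Programs with Cardinality Constraints (MOPCaC) make some components of the cardinality multiplier $\gamma$ vanish and leave the others free. We determine how far the free components can be controlled. We consider points that are weak CaC-S-stationary for every choice of the auxiliary variable, as all local weak Pareto optimal solutions are when the remaining constraints are affine. Suppose that there are $r$ objectives, with gradients of norm at most one. Let $k$ be the number of unused nonzero entries minus the rank of the active constraint gradients. For $k\ge r$ one can take $\gamma=0$. For $1\le k<r$, we prove that the least Euclidean norm of $\gamma$ has worst-case order exactly $\min\{1,\sqrt r/k\}$. When both $\gamma$ and the gradients are measured in the maximum norm, we prove an upper bound of order $\min\{1,\sqrt{\ln(r/k)/k}\}$. This order is attained whenever $k\le r-r^\eta$, for any fixed $\eta>0$. The lower bounds hold at global strong Pareto optimal solutions of problems with strongly convex quadratic objectives and linear constraints.

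**Keywords:** Multiobjective optimization, Cardinality constraints, Stationarity, Complementary slackness, Lower bounds, Sparsification.

**AMS Subject Classification:** 90C29, 90C46, 90C30, 52A35

## 1 Introduction

This paper concerns complementary slackness for the constraint $\|x\|_0\le\alpha$ when several objectives are minimized at once. With one objective and no other constraints, a local minimizer with $\|\bar x\|_0<\alpha$ has zero gradient, so the multiplier $\gamma$ of the cardinality constraint vanishes. With several objectives this is false. Each admissible support has a vector of weights that certifies stationarity on that support, but different supports may need different weights.

Garmanjani, Krulikovski and Ramos [6] extended the scalar theory of [2, 3] to MOPCaC. Their CaC-M$_I$-stationarity conditions require $\gamma_i=0$ on a set $I$ of at most $\alpha$ indices and impose nothing elsewhere. The Pareto-stationarity condition of [14, 15] likewise amounts to one condition for each support, and [11] treats second-order conditions. We know of no estimate of the whole vector $\gamma$ in terms of the unused cardinality.

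We give such estimates, together with examples that limit their improvement. Consider points that are weak CaC-S-stationary for every value of the auxiliary variable. Suppose that $\alpha-\|\bar x\|_0$ exceeds the rank of the active constraint gradients by at least $k$, and that the $r$ objective gradients have $q$-norm at most one. Let $\Gamma_q(r,k)$ be the worst value of the least $q$-norm of $\gamma$ (Definition 2.3). For $1\le k<r$ we prove

$$
\Big(1+\frac{4k^2}{r}\Big)^{-1/2}\le\Gamma_2(r,k)\le\Big(1+\frac{k^2}{400\,r}\Big)^{-1/2}.
$$

There are thus two thresholds. A slack $k=o(\sqrt r)$ gives asymptotically no gain over the trivial bound $1$. Beyond $\sqrt r$ the worst-case multiplier decays like $\sqrt r/k$, and at $k=r$ it drops from order $1/\sqrt r$ to zero.

The maximum norm behaves differently. With $\varphi(r,k)=\min\{1,\sqrt{\ln(r/k)/k}\}$ and absolute constants $c,C>0$, we prove for $1\le k<r$ that

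$$
c\,\frac{\ln(r-k+1)}{\ln r}\,\varphi(r,k)\le\Gamma_\infty(r,k)\le C\varphi(r,k).
$$

This determines the order except when $r-k=r^{o(1)}$.

The upper bounds come from making a common descent direction sparse, so they are related to no-dimensional Helly and Carathéodory theorems [1, 12]. The closest works are [4, 9, 18], which sparsify by repeated discrepancy minimization. When no equations have to be preserved, the rate $\sqrt{\ln(2r/k)/k}$ for columns bounded in the maximum norm is in [9, 18]. In the same setting, the rate $1/k$ for columns bounded in the Euclidean norm follows from [4] and the recent Komlós bound of Guo, Fang and Lu (see [22, Section 5.3]). We do not claim those two rates. We need a version that preserves any number of linear equations exactly, and we prove it directly by partial colouring [21], with a second-order argument in the spirit of [16].

The rate of [9, 18] stays at $1/\sqrt r$ as $k$ approaches $r$. For $k$ close to $r$ we obtain $\sqrt{r-k}/r$ (Proposition 3.2), which appears to be new. Its proof combines a determinant identity with the volume method of [7, 8]; see [4, 17] for related uses of volumes and zonotopes. Two of our examples adapt known devices, namely random sign patterns as in [13, 18] and the polynomial matrices of [5].

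Section 2 fixes the setting and reduces multiplier bounds to sparsification. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 combines them into the two main theorems. Section 6 records what remains open.

**Notation.** We write $e$ for the vector of ones, $e_j$ for the canonical vectors, and $x*y$ for the componentwise product. We put $I_\pm(x)=\{i\mid x_i\ne0\}$, $I_0(x)=\{i\mid x_i=0\}$ and $\|x\|_0=|I_\pm(x)|$. The Jacobian of $F$ is $\nabla F$, and its $i$th column is $\partial_iF$. Vector inequalities are componentwise. The polar of a cone $L$ is $L^\circ$. Empty determinants and zero-dimensional volumes equal $1$.

## 2 Problem statement

Let $F=(f_1,\dots,f_r)^T:\mathbb R^n\to\mathbb R^r$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ be continuously differentiable, and let $0<\alpha<n$ be an integer. The MOPCaC is

$$
\underset{x}{\text{minimize}}\ F(x)\quad\text{subject to}\quad g(x)\le0,\ \ h(x)=0,\ \ \|x\|_0\le\alpha, \tag{1}
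$$

and its relaxed problem is

$$
\underset{x,y}{\text{minimize}}\ F(x)\quad\text{subject to}\quad g(x)\le0,\ \ h(x)=0,\ \ e^Ty\ge n-\alpha,\ \ 0\le y\le e,\ \ x*y=0. \tag{2}
$$

A feasible point $\bar x$ is *weak Pareto optimal* if no feasible $x$ has $F(x)<F(\bar x)$. It is *strong Pareto optimal* if no feasible $x$ has $F(x)\le F(\bar x)$ and $F(x)\neq F(\bar x)$. The local notions restrict $x$ to a neighbourhood of $\bar x$.

For $\bar x$ feasible for (1), let $\mathcal G(\bar x)$ be the set of all $\gamma\in\mathbb R^n$ such that, for some $(\lambda^f,\lambda^g,\lambda^h)\in\mathbb R^r_+\times\mathbb R^m_+\times\mathbb R^p$,

$$
\nabla F(\bar x)^T\lambda^f+\nabla g(\bar x)^T\lambda^g+\nabla h(\bar x)^T\lambda^h+\gamma=0,\qquad e^T\lambda^f=1,\qquad \lambda^g*g(\bar x)=0. \tag{3}
$$

**Definition 2.1** [6, Definitions 3.1 and 5.1] *Let $(\bar x,\bar y)$ be feasible for (2), and let $I_\pm(\bar x)\subset I\subset I_0(\bar y)$. The pair is* weak CaC-M$_I$-stationary *if (3) has a solution with $\gamma_I=0$. It is* strong CaC-M$_I$-stationary *if such a solution exists with $\lambda^f>0$. The case $I=I_0(\bar y)$ is called* CaC-S-stationarity.

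Our hypothesis is that all the weak conditions hold at once.

**Definition 2.2** *A feasible point $\bar x$ of (1) is* fully stationary *if every feasible pair $(\bar x,\bar y)$ of (2) is weak CaC-S-stationary.*

The sets $I_0(\bar y)$ that occur here are exactly the sets $J\supset I_\pm(\bar x)$ with $|J|\le\alpha$. To pass from multipliers to directions, put

$$
L(\bar x)=\{u\in\mathbb R^n\mid \nabla h(\bar x)u=0,\ \ \nabla g_i(\bar x)^Tu\le0\text{ whenever }g_i(\bar x)=0\}.
$$

**Lemma 2.1** *Let $\bar x$ be feasible for (1) and $\beta\in[0,\infty]^n$, with the convention $\infty\cdot0=0$. Exactly one of the following holds.*

1. *Some $\gamma\in\mathcal G(\bar x)$ satisfies $|\gamma_i|\le\beta_i$ for all $i$.*
2. *Some $u\in L(\bar x)$ satisfies $\max_j\nabla f_j(\bar x)^Tu<-\sum_i\beta_i|u_i|$.*

*In particular, $\bar x$ is fully stationary if and only if there is no $u$ with*

$$
u\in L(\bar x),\qquad \nabla F(\bar x)u<0,\qquad |I_\pm(\bar x)\cup I_\pm(u)|\le\alpha. \tag{4}
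$$

**Proof.** The set $-\mathcal G(\bar x)=\operatorname{conv}\{\nabla f_j(\bar x)\}+L(\bar x)^\circ$ is a nonempty polyhedron. Its support function is $\max_j\nabla f_j(\bar x)^Tu$ on $L(\bar x)$ and $+\infty$ elsewhere. Statement 1 says that this polyhedron meets the box $\{v\mid |v_i|\le\beta_i\ \forall i\}$. Statement 2 says that the two sets are strongly separated. Two nonempty polyhedra are disjoint exactly when they are strongly separated.

For the last claim, take $\beta=0$ on $J$ and $\beta=\infty$ outside $J$, for each $J\supset I_\pm(\bar x)$ with $|J|\le\alpha$. ■

**Proposition 2.1** *Let $\bar x$ be a local weak Pareto optimal solution of (1). If $g$ and $h$ are affine, then $\bar x$ is fully stationary.*

**Proof.** If $u$ satisfied (4), then $\bar x+su$ would be feasible and would improve every objective for all small $s>0$. ■

For nonlinear constraints, every feasible pair $(\bar x,\bar y)$ is still a local weak Pareto optimal solution of (2). The conclusion therefore holds whenever each such pair satisfies a constraint qualification for weak CaC-S-stationarity, for instance MOP-WCQ [6, Theorem 4.1].

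**Definition 2.3** *Let $\ell(\bar x)$ be the rank of the gradients at $\bar x$ of the equality constraints and the active inequality constraints. The* slack *of $\bar x$ is $\alpha-\|\bar x\|_0-\ell(\bar x)$. For $q\in\{2,\infty\}$, put*

$$
\rho_q(\bar x)=\min\{\|\gamma\|_q\mid\gamma\in\mathcal G(\bar x)\}.
$$

*We denote by $\Gamma_q(r,k)$ the supremum of $\rho_q(\bar x)$ over all problems (1) with $r$ objectives and all fully stationary points $\bar x$ with slack at least $k$ and $\max_j\|\nabla f_j(\bar x)\|_q\le1$. The numbers $n,m,p,\alpha$ are unrestricted.*

Thus $\rho_q(\bar x)$ is the Karush-Kuhn-Tucker residual of the problem without the cardinality constraint. Since $-\nabla f_1(\bar x)\in\mathcal G(\bar x)$, we have $\Gamma_q\le1$.

**Lemma 2.2** *Let $\bar x$ be fully stationary and $\ell=\ell(\bar x)$. Let the index set $I$ and the integer $k$ satisfy*

$$
I\supset I_\pm(\bar x),\qquad 1\le k\le\alpha-|I|-\ell. \tag{5}
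$$

*Let $A$ consist of the columns of $\nabla F(\bar x)$ outside $I$. Let $H$ consist of the same columns of the Jacobian of the equality and active inequality constraints. Let $0\le\beta_i<\infty$ for $i\notin I$. Suppose that for every $d$ there is $z$ with*

$$
Hz=Hd,\qquad\|z\|_0\le\ell+k,\qquad\|A(z-d)\|_\infty\le\sum_{i\notin I}\beta_i|d_i|.
$$

*Then some $\gamma\in\mathcal G(\bar x)$ satisfies $\gamma_I=0$ and $|\gamma_i|\le\beta_i$ for $i\notin I$.*

**Proof.** Put $\beta_I=0$. If there is no such $\gamma$, take $u$ as in statement 2 of Lemma 2.1. Let $d$ be the part of $u$ outside $I$, and replace it by the corresponding $z$. The resulting vector $u'$ lies in $L(\bar x)$ and satisfies $\nabla F(\bar x)u'<0$. Moreover,

$$
|I_\pm(\bar x)\cup I_\pm(u')|\le|I|+\ell+k\le\alpha.
$$

So $u'$ satisfies (4), a contradiction. ■

The system $Hz=Hd$, $Az=Ad$ always has a solution with at most $\ell+r$ nonzero entries. Hence $\Gamma_q(r,k)=0$ for $k\ge r$, and the question concerns $k<r$.

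## 3 Upper bounds for the cardinality multiplier

### 3.1 A componentwise bound

Throughout this subsection, $2\le q<\infty$ and $\theta=\frac12+\frac1q$. The first lemma removes many nonzero entries at a small cost.

**Lemma 3.1** *Let $A\in\mathbb R^{r\times N}$ have columns $a_i$ with $\|a_i\|_q\le1$. Let $z>0$ satisfy $e^Tz=1$. Let $t\ge1$ be an integer and $W\subset\mathbb R^N$ a subspace of dimension at least $t$. Then there is $u\in W$ such that $|u_i|\le z_i$ for all $i$, $u_i=-z_i$ for at least $t/4$ indices, and*

$$
\|Au\|_\infty\le\tau:=\sqrt{q-1}\,(4/t)^\theta.
$$

**Proof.** Put $c=t/(4(q-1))$, so that $c\tau^2=(4/t)^{2/q}$. Choose $\delta>0$ with $1+c\delta^{2/q}<(1+1/t)^{2/q}$. Define

$$
S(y)=\delta+\sum_j|y_j|^q,\qquad \Phi=S^{2/q}.
$$

The function $\Phi$ is of class $C^2$. Let $u$ minimize

$$
c\,\Phi(Au)-\sum_i\frac{u_i^2}{z_i}
$$

over the polytope $\{u\in W\mid |u_i|\le z_i\ \forall i,\ \|Au\|_\infty\le\tau\}$, and put $y=Au$. Let $n_1$ be the number of indices $j$ with $|y_j|=\tau$, and $n_2$ the number of indices $i$ with $|u_i|=z_i$.

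Since $\sum_iu_i^2/z_i\le1$, comparison with the origin gives

$$
(4n_1/t)^{2/q}\le c\,\Phi(y)\le1+c\delta^{2/q}.
$$

Thus $4n_1<t+1$, that is, $n_1\le t/4$.

Let $W'$ consist of the $v\in W$ with $v_i=0$ on the $n_2$ indices above and $(Av)_j=0$ on the $n_1$ indices above. For $v\in W'$, the point $u+sv$ lies in the polytope when $|s|$ is small. By concavity of $s\mapsto s^{2/q}$,

$$
\nabla^2\Phi(y)\preceq2(q-1)\operatorname{diag}(\omega),\qquad\omega_j=\big(|y_j|^q/S(y)\big)^{1-2/q},
$$

where $\omega_j=1$ if $q=2$. The second-order necessary condition therefore gives

$$
\sum_i\frac{v_i^2}{z_i}\le\frac t4\sum_j\omega_j(Av)_j^2\qquad\text{for all }v\in W'. \tag{6}
$$

Put $Z=\operatorname{diag}(z)$ and $M=\frac t4Z^{1/2}A^T\operatorname{diag}(\omega)AZ^{1/2}$. Hölder's inequality gives $a_i^T\operatorname{diag}(\omega)a_i\le\|a_i\|_q^2\le1$, so the positive semidefinite matrix $M$ has trace at most $t/4$. By (6), $\xi^TM\xi\ge\|\xi\|_2^2$ on $Z^{-1/2}W'$. Hence $\dim W'\le t/4$.

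Since $\dim W'\ge t-n_1-n_2$, we obtain $n_2\ge t/2$. One of $u$ and $-u$ has the required properties. ■

**Proposition 3.1** *Let $A$ have columns with $\|a_i\|_q\le\nu_i$, where $\nu_i>0$. Let $\ell\ge0$ and $k\ge1$ be integers, and let $E$ have rank at most $\ell+1$. For every $d$ there is $z$ such that each $z_i$ is a nonnegative multiple of $d_i$, and*

$$
Ez=Ed,\qquad\|z\|_0\le\ell+k,\qquad\|A(z-d)\|_\infty\le\frac{20\sqrt{q-1}}{k^\theta}\sum_i\nu_i|d_i|.
$$

**Proof.** The case $d=0$ is trivial. Otherwise, delete the zero coordinates of $d$, change signs and rescale, so that $d>0$, $\nu=e$ and $e^Td=1$.

Start from $z=d$. While $t:=\|z\|_0-\ell-2\ge k$, apply Lemma 3.1 on the support of $z$ with $W=\{u\mid Eu=0,\ e^Tu=0\}$, and replace $z$ by $z+u$. This preserves $z\ge0$, $e^Tz=1$ and $Ez=Ed$. The new value of $t$ is at most $3t/4$.

At termination, $\|z\|_0\le\ell+k+1$. If equality holds, apply the lemma once more, with $W=\{u\mid Eu=0\}$ and $t=k$. Then $\|z\|_0\le\ell+k$.

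Read backwards, the values of $t$ used in the loop are at least $k,\frac43k,(\frac43)^2k,\dots$. The total error is therefore at most

$$
\frac{\sqrt{q-1}}{k^\theta}\cdot4^\theta\Big(1+\sum_{j\ge0}(3/4)^{j\theta}\Big).
$$

The factor after the dot is convex in $\theta$. It is less than $17$ at $\theta=1/2$ and equals $20$ at $\theta=1$. ■

We can now strengthen CaC-M$_I$-stationarity. The bound involves only the disagreement among the objectives. It does not depend on $n$ or on the conditioning of the constraints.

**Theorem 3.1** *Let $\bar x$ be fully stationary, let $I$ and $k$ satisfy (5), and let $2\le q<\infty$. There is $\gamma\in\mathcal G(\bar x)$ with $\gamma_I=0$ and*

$$
|\gamma_i|\le\frac{20\sqrt{q-1}}{k^{1/2+1/q}}\ \min_{\mu\in\mathbb R}\|\partial_iF(\bar x)-\mu e\|_q\qquad\text{for all }i\notin I. \tag{7}
$$

*For $q=2$, and with $\bar v=\frac1r\sum_j\nabla f_j(\bar x)$, this multiplier satisfies*

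$$
k\,\|\gamma\|_2\le20\Big(\sum_{j=1}^r\|\nabla f_j(\bar x)-\bar v\|_2^2\Big)^{1/2}. \tag{8}
$$

**Proof.** Take $A$ and $H$ as in Lemma 2.2. Let $\mu_i$ attain the minimum in (7), and let $\nu_i$ be any number larger than that minimum. Apply Proposition 3.1 to $A-e\mu^T$, with $E$ obtained by appending the row $\mu^T$ to $H$. Since $\mu^Tz=\mu^Td$, we have

$$
(A-e\mu^T)(z-d)=A(z-d).
$$

Lemma 2.2 gives (7) with $\nu_i$ in place of the minimum. Let each $\nu_i$ decrease to that minimum, and use the closedness of $\mathcal G(\bar x)$.

For $q=2$ we have $\mu_i=\bar v_i$, and summing squares gives (8). ■

**Remark 3.1** *Proposition 3.1 multiplies each coordinate by a nonnegative number. The vector $u'$ in the proof of Lemma 2.2 then satisfies every linearized constraint that involves a single variable. So bounds on the variables need not be counted in $\ell$ in Theorem 3.1. In the portfolio problem [6, (29)], with constraints $e^Tx=1$ and $0\le x\le e$, inequality (8) holds at every local weak Pareto optimal solution with $k=\alpha-\|\bar x\|_0-1$, provided that $k\ge1$.*

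### 3.2 Slack close to the number of objectives

Let $Q=[-1,1]^r$. For a matrix $M$ with $a\le r$ rows and $r$ columns, let $\Delta(M)$ be the sum of the absolute values of its $a\times a$ minors. We use three classical facts [19, 20].

**(V1)** The zonotope $MQ$ has volume $2^a\Delta(M)$.

**(V2)** Let $P\subset\mathbb R^a\times\mathbb R^b$ be compact, convex and symmetric about the origin. Let $P_1$ be its projection onto $\mathbb R^a$, and let $P_2=\{y\mid(0,y)\in P\}$. The inequalities of Rogers-Shephard and Brunn give

$$
\binom{a+b}{a}^{-1}\operatorname{vol}P_1\operatorname{vol}P_2\le\operatorname{vol}P\le\operatorname{vol}P_1\operatorname{vol}P_2.
$$

**(V3)** Let $P\subset\mathbb R^b$ be compact, convex and symmetric, and let $U=[-\frac12,\frac12]^b$. Then $\operatorname{vol}(P+U)$ is the sum of the volumes of the $2^b$ coordinate projections of $P$. Also, $\operatorname{vol}(P\cap(U+y))$ is largest at $y=0$.

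For a matrix $B$, we write $B_T$ for the submatrix formed by the rows in $T$.

**Lemma 3.2** *Let $A\in[-1,1]^{r\times N}$, $B\in\mathbb R^{N\times r}$, and let $w>0$ satisfy $e^Tw=1$. Let $1\le s\le r/6$ be an integer. Suppose that $A\operatorname{diag}(w)Bx=x$ for all $x$ in a subspace $Y\subset\mathbb R^r$ of codimension $a\le2s$. Then there is a set $T$ with $|T|=s$ and*

$$
\operatorname{vol}B_T(Y\cap Q)\ge\Big(\frac r{8\sqrt s}\Big)^s.
$$

**Proof.** Write $Y=\ker E$, where $E\in\mathbb R^{a\times r}$ has full row rank. For $|T|=s$, let $M_T$ be obtained by stacking $B_T$ on $E$. The set $M_TQ$ projects onto $EQ$, and its fibre over the origin is $B_T(Y\cap Q)$. By (V1) and (V2),

$$
\operatorname{vol}B_T(Y\cap Q)\ge2^s\Delta(M_T)/\Delta(E). \tag{9}
$$

The rows of $A\operatorname{diag}(w)B-\mathrm{Id}$ vanish on $Y$, so they are linear combinations of the rows of $E$. Take disjoint sets $G,J\subset\{1,\dots,r\}$ with $|G|=a$ and $|J|=s$. Stack $A_J\operatorname{diag}(w)B$ on $E$ and keep the columns in $G\cup J$. Row operations turn the first $s$ rows into $e_j^T$, $j\in J$. The determinant is therefore $\pm\det E^G$, where superscripts select columns.

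We expand this determinant multilinearly in its first $s$ rows. Hadamard's inequality bounds each $s\times s$ minor of $A$ by $s^{s/2}$, so

$$
|\det E^G|\le s^{s/2}\sum_{|T|=s}\Big(\prod_{i\in T}w_i\Big)\big|\det M_T^{G\cup J}\big|.
$$

Summing over all pairs $(G,J)$, and using $\sum_{|T|=s}\prod_{i\in T}w_i\le1/s!$, gives

$$
\binom{r-a}{s}\Delta(E)\le\frac{s^{s/2}}{s!}\binom{s+a}{s}\max_{|T|=s}\Delta(M_T).
$$

Now $s!\binom{r-a}{s}\ge(r-3s)^s\ge(r/2)^s$ and $\binom{s+a}{s}\le8^s$. Hence $\Delta(M_T)/\Delta(E)\ge(r/(16\sqrt s))^s$ for some $T$, and (9) completes the proof. ■

**Proposition 3.2** *Let $A\in[-1,1]^{r\times N}$, let $H$ have rank at most $\ell$, and let $1\le t\le r/384$ be an integer. For every $d$ there is $z$ with*

$$
Hz=Hd,\qquad\|z\|_0\le\ell+r-t,\qquad\|A(z-d)\|_\infty\le2^{13}\,\frac{\sqrt t}{r}\,\|d\|_1.
$$

**Proof.** *Step 1: reduction.* Stack $A$ on $H$. If the columns of this matrix on the support of $d$ are dependent, move $d$ along a dependence until a coordinate vanishes, choosing the direction that does not increase $\|d\|_1$. This preserves $Ad$ and $Hd$. We may thus assume that these columns are independent and that $d\neq0$.

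Delete the other columns, change signs and normalize, so that $d>0$, $e^Td=1$ and $N\le\ell+r$. If $N\le\ell+r-t$, take $z=d$. Otherwise, since $A$ is injective on $\ker H$, the subspace $X=A(\ker H)$ has codimension less than $t$ in $\mathbb R^r$. Choose $B\in\mathbb R^{N\times r}$ such that

$$
(BAu)_i=u_i/d_i\qquad\text{for all }u\in\ker H\text{ and all }i.
$$

Then $A\operatorname{diag}(d)Bx=x$ on $X$.

*Step 2: a projection of maximal volume.* Put

$$
s=64t,\qquad K=X\cap\frac{64\sqrt s}{r}\,Q,\qquad V(T)=\operatorname{vol}B_TK.
$$

Let $T$ maximize $V$ among sets with at most $2s$ elements. Then $V(T)\ge V(\emptyset)=1$. We claim that $|T|>s$.

If not, $Y=X\cap\ker B_T$ has codimension at most $2s$. Lemma 3.2, with $w=d$, gives a set $T'$ with $|T'|=s$ and $\operatorname{vol}B_{T'}(Y\cap K)\ge8^s$. This volume is positive, so $T'$ is disjoint from $T$. Applying (V2) to $B_{T\cup T'}K$ gives

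$$
V(T\cup T')\ge4^{-s}\,8^s\,V(T)>V(T),
$$

contrary to the choice of $T$.

*Step 3: integer points.* Put $b=|T|$, $P=B_TK$ and $U=[-\frac12,\frac12]^b$. By (V3) and maximality,

$$
\operatorname{vol}(P+U)=\sum_{S\subset T}V(S)\le2^b\operatorname{vol}P.
$$

Again by (V3),

$$
\operatorname{vol}P=\int\operatorname{vol}\big(P\cap(U+y)\big)\,dy\le\operatorname{vol}(P+U)\operatorname{vol}(P\cap U).
$$

So $\operatorname{vol}(P\cap U)\ge2^{-b}$, and $8(P\cap U)$ has volume at least $4^b$. By averaging, some translate of the latter set contains at least $4^b$ integer points. Subtracting one of them from all of them shows that $16(P\cap U)$ contains at least $4^b$ integer points.

These points lie in $[-8,8]^b$. Fewer than $2^b16^{b/4}=4^b$ integer points of that cube have fewer than $b/4$ nonzero entries. Thus $16(P\cap U)$ contains an integer point with at least $b/4$ nonzero entries. At least $b/64>t$ of these entries equal the same nonzero integer $\iota$.

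Multiplying this point by $-1/\iota$ keeps it in $16P$. We obtain $x\in16K$ with $(Bx)_i=-1$ for at least $t$ indices. Write $x=Au$ with $u\in\ker H$, and put $z=d+u$. Then $Hz=Hd$ and $\|z\|_0\le N-t\le\ell+r-t$. Finally,

$$
\|A(z-d)\|_\infty=\|x\|_\infty\le16\cdot64\sqrt s/r=2^{13}\sqrt t/r.\qquad■
$$

Lemma 2.2 and Proposition 3.2, with $t=r-k$, give the following bound.

**Theorem 3.2** *Let $\bar x$ be fully stationary, and let $I$ and $k$ satisfy (5). If $1\le r-k\le r/384$, there is $\gamma\in\mathcal G(\bar x)$ with $\gamma_I=0$ and*

$$
\|\gamma\|_\infty\le2^{13}\,\frac{\sqrt{r-k}}{r}\,\max_j\|\nabla f_j(\bar x)\|_\infty.
$$

## 4 Problems in which every multiplier is large

All our examples have the form

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \big(\|x\|_2^2-v_1^Tx,\ \dots,\ \|x\|_2^2-v_r^Tx\big)^T\quad\text{subject to}\quad Hx=0,\ \ \|x\|_0\le\alpha, \tag{10}
$$

and the point of interest is $\bar x=0$. Unless $H$ is specified, there are no equality constraints.

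**Lemma 4.1** *Suppose that*

1. *no feasible point $x$ of (10) satisfies $v_j^Tx>0$ for all $j$;*
2. *$He=0$, and $v_j^Te\ge\mu>0$ for all $j$.*

*Then the origin is a strong Pareto optimal solution of (10), it is fully stationary, and its slack is $\alpha-\operatorname{rank}H$. Moreover, $\rho_2(0)\ge\mu/\sqrt n$ and $\rho_\infty(0)\ge\mu/n$.*

**Proof.** At every feasible $x\ne0$, some objective is at least $\|x\|_2^2>0$. This proves optimality, and Proposition 2.1 gives full stationarity. Every $\gamma\in\mathcal G(0)$ has the form $\sum_j\lambda_j^fv_j-H^T\lambda^h$, so $e^T\gamma\ge\mu$. Hölder's inequality gives the two bounds. ■

**Example 4.1** *(The Euclidean norm.)* Let $1\le k<r$, $n=r$ and $\alpha=k$. Take the unit vectors

$$
v_j=\frac{e-ke_j}{\sqrt{r-2k+k^2}}.
$$

If $x$ is supported in a set $J$ with $|J|=k$, then $\sum_{j\in J}v_j^Tx=0$, so condition 1 holds. Lemma 4.1 gives

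$$
\rho_2(0)^{-2}\le\frac{r(r-2k+k^2)}{(r-k)^2}=1+\frac{k^2(r-1)}{(r-k)^2}. \tag{11}
$$

The sum of squares in (8) equals $k^2(r-1)/(r-2k+k^2)$ here. The ratio of $k\rho_2(0)$ to its square root is at least $(r-k)/\sqrt{r(r-1)}$, which tends to $1$ as $r\to\infty$. Hence, for each fixed $k$, the constant $20$ in (8) cannot be replaced by a number smaller than $1$.

**Example 4.2** *(One variable for each objective.)* Let $1\le k<r$, $n=r$, $\alpha=k$ and $v_j=e_j$. Lemma 4.1 applies with $\mu=1$. It gives $\Gamma_2(r,k)\ge1/\sqrt r$ and $\Gamma_\infty(r,k)\ge1/r$.

The next example uses a weak form of the $\varepsilon$-net theorem [10]. There is an absolute constant $C_0\ge1$ with the following property. For $0<\varepsilon\le1$, every nonempty finite set $S\subset\mathbb R^n$ has a subset of size at most $C_0n/\varepsilon^2$ that meets each closed halfspace containing at least $\varepsilon|S|$ points of $S$. We put $C_1=16\cdot73\,C_0$.

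**Example 4.3** *(The maximum norm, with $k$ small relative to $r$.)* Let $r\ge121C_1k$, and set

$$
b=\min\Big\{k,\Big\lfloor\log_{121}\frac r{C_1k}\Big\rfloor\Big\},\qquad M=36\lceil k/b\rceil,\qquad n=k+bM\le73k,\qquad\alpha=k.
$$

Let $S=\{\xi\in\{-1,1\}^n\mid e^T\xi\ge\sqrt{kb}\}$. Fix $x$ supported in a set $J$ with $|J|=k$, and draw $\xi$ uniformly from $\{-1,1\}^n$. By symmetry and Chebyshev's inequality, the event

$$
\xi^Tx\le0\quad\text{and}\quad\sum_{i\in J}\xi_i\ge-2\sqrt k
$$

has probability at least $1/4$. It depends only on the coordinates in $J$.

Split the other coordinates into $b$ blocks of size $M$. The sum $Z$ over one block is symmetric, with $\mathbb EZ^2=M$ and $\mathbb EZ^4\le3M^2$. The Paley-Zygmund inequality gives

$$
\mathbb P(Z\ge\sqrt M/2)\ge3/32>1/11.
$$

If all these $b+1$ independent events occur, then $e^T\xi\ge3\sqrt{kb}-2\sqrt k\ge\sqrt{kb}$. Therefore the halfspace $\{\xi\mid\xi^Tx\le0\}$ contains at least $\varepsilon2^n\ge\varepsilon|S|$ points of $S$, where $\varepsilon=11^{-b}/4$.

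The $\varepsilon$-net theorem gives a subset of $S$ that meets all these halfspaces and has at most $C_1k\,121^b\le r$ elements. List it as $v_1,\dots,v_r$, with repetitions if necessary. Lemma 4.1 applies with $\mu=\sqrt{kb}$, so

$$
\Gamma_\infty(r,k)\ge\frac1{73}\sqrt{b/k}. \tag{12}
$$

In the last example, the objectives agree up to scaling of their linear terms with those of Example 4.2 on a subspace. That subspace is chosen so that the same linear functions can be written with small coefficients.

**Example 4.4** *(The maximum norm, with $k$ comparable to $r$.)* Let $k\ge1$ and $t=r-k\ge4$. By Bertrand's postulate there is a prime $\pi$ with $\sqrt t/2<\pi\le\sqrt t$. Put $\delta=\lfloor\ln r/\ln\pi\rfloor$ and $\vartheta=\delta/\pi$. Since $\pi^{\delta+1}>r$, we can choose $r$ distinct polynomials of degree at most $\delta$ over $\mathbb F_\pi$.

As in [5], let $V\in\mathbb R^{\pi^2\times r}$ have as columns the indicator vectors of their graphs, divided by $\sqrt\pi$. Two of the polynomials agree at no more than $\delta$ points. So $G=V^TV$ has unit diagonal, and its other entries lie in $[0,\vartheta]$. Define

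$$
H=V\Big(\mathrm{Id}-\frac1ree^T\Big),\qquad R=\mathrm{Id}-V^TH=(\mathrm{Id}-G)+\frac1rGee^T.
$$

We have $He=0$. The entries of each column of $H$ sum to zero, so $\operatorname{rank}H\le\pi^2-1\le t-1$. The entries of $\mathrm{Id}-G$ lie in $[-\vartheta,0]$, and those of $Gee^T/r$ lie in $[0,\vartheta+1/r]$. Hence the rows $v_j^T$ of $R/(\vartheta+1/r)$ satisfy $\|v_j\|_\infty\le1$.

Take $n=r$ and $\alpha=r-1$. On $\ker H$ we have $Rx=x$. There, the inequalities $v_j^Tx>0$ for all $j$ force $\|x\|_0=r>\alpha$. Lemma 4.1 applies with $\mu=1/(\vartheta+1/r)$, and the slack is at least $r-t=k$.

Finally, $\pi^2\ge2\pi>\sqrt t$, so $\ln\pi>\frac14\ln t$ and $\vartheta\le8\ln r/(\sqrt t\ln t)$. It follows that

$$
\Gamma_\infty(r,k)\ge\frac1{r\vartheta+1}\ge\frac{\ln t}{\ln r}\cdot\frac{\sqrt t}{9r}. \tag{13}
$$

**Remark 4.1** *The lower bounds persist if one also assumes strong CaC-S-stationarity at every feasible pair $(0,\bar y)$. Let $\bar v$ be the mean of the $v_j$, and for $\varepsilon>0$ put*

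$$
v_j'=\frac{v_j+\varepsilon(v_j-\bar v)}{1+2\varepsilon}.
$$

*These vectors still have norm at most one. Each $v_j$ is a linear combination of $v'_1,\dots,v'_r$ with all coefficients positive. Therefore condition 1 of Lemma 4.1 is preserved. Also, every solution of (3) with $\gamma_J=0$ gives a solution for the new problem with $\gamma_J=0$ and $\lambda^f>0$. The number $\min_j e^Tv'_j$ tends to $\min_j e^Tv_j$ as $\varepsilon\to0$.*

**Remark 4.2** *The rank $\ell(\bar x)$ has to be subtracted in the definition of the slack. In (10), take $\ker H=\mathbb Re$, $\alpha=n-1$ and $v_j=e/\|e\|_q$ for all $j$. Then $\alpha-\|\bar x\|_0=\ell(\bar x)=n-1$ is arbitrarily large, while $\rho_q(0)=1$.*

## 5 The worst-case size of the cardinality multiplier

We now combine the bounds with the examples.

**Theorem 5.1** *For all integers $1\le k<r$,*

$$
\Big(1+\frac{4k^2}{r}\Big)^{-1/2}\le\Gamma_2(r,k)\le\Big(1+\frac{k^2}{400\,r}\Big)^{-1/2}.
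$$

*The lower bound holds already for problems whose only constraint is the cardinality constraint.*

**Proof.** Let $\bar x$ be as in Definition 2.3, put $\rho=\rho_2(\bar x)$, and let $\bar v$ be the mean of the objective gradients. Since $-\bar v\in\mathcal G(\bar x)$, we have $\rho\le\|\bar v\|_2$. Hence

$$
\sum_j\|\nabla f_j(\bar x)-\bar v\|_2^2\le r-r\|\bar v\|_2^2\le r(1-\rho^2).
$$

Inequality (8), with $I=I_\pm(\bar x)$, gives $k^2\rho^2\le400r(1-\rho^2)$. This is the upper bound.

If $k\le r/2$, the right-hand side of (11) is at most $1+4k^2/r$. If $k>r/2$, Example 4.2 gives $\Gamma_2(r,k)^{-2}\le r\le4k^2/r$. ■

**Theorem 5.2** *Let $\varphi(r,k)=\min\{1,\sqrt{\ln(r/k)/k}\}$. There is an absolute constant $c>0$ such that, for all integers $1\le k<r$,*

$$
c\,\frac{\ln(r-k+1)}{\ln r}\,\varphi(r,k)\le\Gamma_\infty(r,k)\le2^{13}\,\varphi(r,k).
$$

*In particular, if $0<\eta<1$ and $k\le r-r^\eta$, then $c\eta\,\varphi(r,k)\le\Gamma_\infty(r,k)\le2^{13}\varphi(r,k)$.*

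**Proof.** Put $t=r-k$, and note that

$$
t/r\le\ln(r/k)\le t/k. \tag{14}
$$

*Upper bound.* Since $\Gamma_\infty\le1$, it suffices to prove $\Gamma_\infty(r,k)\le2^{13}\sqrt{\ln(r/k)/k}$. If $t\le r/384$, this follows from Theorem 3.2 and (14).

Otherwise, $\ln(r/k)>1/384$. Apply Theorem 3.1 with $q=2+\ln(r/k)$. We have $\|\partial_iF(\bar x)\|_q\le r^{1/q}$ and $(r/k)^{1/q}\le\exp(1)$. Therefore

$$
\Gamma_\infty(r,k)\le55\sqrt{\frac{1+\ln(r/k)}k}\le55\sqrt{385}\,\sqrt{\frac{\ln(r/k)}k},
$$

and $55\sqrt{385}<2^{13}$.

*Lower bound.* If $r\ge121C_1k$, the integer $b$ in Example 4.3 is at least a positive absolute constant times $\min\{k,\ln(r/k)\}$. Since $\ln(t+1)\le\ln r$, inequality (12) suffices.

If $r<121C_1k$, then (14) gives $\varphi(r,k)\le\sqrt t/k\le121C_1\sqrt t/r$. On the other hand,

$$
\Gamma_\infty(r,k)\ge\frac{\ln(t+1)}{\ln r}\cdot\frac{\sqrt t}{18r}.
$$

This follows from (13) when $t\ge4$, and from Example 4.2 when $t\le3$. ■

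Theorem 5.1 also determines how much slack is needed for a prescribed accuracy.

**Corollary 5.1** *For $0<\varepsilon\le1/2$, the least integer $k\ge1$ with $\Gamma_2(r,k)\le\varepsilon$ satisfies*

$$
\min\Big\{r,\frac{\sqrt r}{3\varepsilon}\Big\}\le k\le\min\Big\{r,\Big\lceil\frac{20\sqrt r}{\varepsilon}\Big\rceil\Big\}.
$$

**Proof.** We have $\Gamma_2(r,r)=0$ and $\Gamma_2(r,k)\le20\sqrt r/k$, which gives the upper bound. If $k<r$ and $\Gamma_2(r,k)\le\varepsilon$, then $4k^2/r\ge\varepsilon^{-2}-1\ge\frac34\varepsilon^{-2}$, which gives the lower bound. ■

## 6 Conclusions and Final Remarks

At a fully stationary point with positive slack, the conditions of [6] can be strengthened. For any $I$ and $k$ satisfying (5), one multiplier vanishes on $I$ and obeys (7) in all its other components. For affine constraints, this is a necessary condition for local weak Pareto optimality in (1) that needs no constraint qualification.

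The examples show where the improvement stops. In the Euclidean norm, the order $\min\{1,\sqrt r/k\}$ is optimal for every $1\le k<r$. In the maximum norm, the order $\varphi(r,k)$ is optimal for $k\le r-r^\eta$ with $\eta>0$ fixed. These orders do not improve under global strong Pareto optimality, strong convexity, and strong CaC-S-stationarity for every $\bar y$.

Two questions remain open. The best constant in (8) lies between $1$ and $20$, and we do not know its value. When $r-k=r^{o(1)}$, the two sides of Theorem 5.2 differ by a factor of order $\ln r/\ln(r-k+1)$, and we have not determined the order of $\Gamma_\infty$ throughout that range.
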